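\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\spr{{\rm spr}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title[Pontryagin principles at steady states]{Discrete time Pontryagin principles at steady states in Banach spaces, without stabilizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study stationary infinite-horizon control problems in discrete time, in arbitrary Banach spaces, with a closed convex control set and a discount factor $\beta$. We prove that a steady state which is a limit of an optimal process satisfies the normal Pontryagin principle, with a constant current-value costate, as soon as a range condition of Hautus type holds on the real half-line $[1/\beta,+\infty)$. This covers $C^\infty$ dynamics and bounded $C^1$ payoffs when $\beta<1$, and analytic dynamics under a bounded-loss assumption when $\beta=1$. In these cases the rest of the spectrum is unrestricted, so there may be a continuum of uncontrollable modes which grow faster than $\beta^{-t}$. Under a Fredholm assumption, and for a nontrivial control set, the condition on $(1,+\infty)$ is necessary and sufficient for the conclusion to hold in all smooth discounted problems with bounded payoff and a given linearization. The method also shows that an analytic system is approximately controllable along any path of steady states with interior controls on which the condition holds on $[1,+\infty)$.
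\end{abstract}
\maketitle
M.S.C. 2020: 49K21, 49K27, 93B05, 93C55.

\section{Introduction}
Let $X$ and $U$ be real Banach spaces, $\Omega\subset X$ a set of states and $V\subset U$ a set of controls. A mapping $f:\Omega\times V\to\Omega$ defines the controlled system
\begin{equation}\label{eq11}
x_{t+1}=f(x_t,u_t),\qquad t\in\N.
\end{equation}
We write $z_t=(x_t,u_t)$. For $\sigma\in\Omega$, $Adm(\sigma)$ is the set of the sequences $(z_t)_{t\in\N}$ in $\Omega\times V$ which solve (\ref{eq11}) with $x_0=\sigma$. An initial segment $(z_0,\dots,z_T)$ of such a sequence is called a \emph{finite process from $\sigma$}. Given a payoff $\phi:\Omega\times V\to\R$ and $\beta\in(0,1]$, we consider the following problem.
\vskip2mm
\noindent
$({\bf P}(\sigma))$: Find $(\hat z_t)\in Adm(\sigma)$ such that, for all $(z_t)\in Adm(\sigma)$,
$$\limsup_{T\to+\infty}\sum_{t=0}^T\beta^t(\phi(\hat z_t)-\phi(z_t))\geq0.$$
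Its solutions are called optimal processes. They include the overtaking optimal processes. When $\beta<1$ and $\phi$ is bounded, they are exactly the maximizers of $\sum_t\beta^t\phi(z_t)$.

In growth theory and in resource management, a principal use of the Pontryagin principle is to locate the steady states $\bar z=(\bar x,\bar u)$, $f(\bar z)=\bar x$, to which an optimal process can converge. With $A:=D_1f(\bar z)$ and $B:=D_2f(\bar z)$, one looks for $p\in X^*$ such that
\begin{equation}\label{eq12}
\left.
\begin{array}{l}
p=\beta\,p\circ A+D_1\phi(\bar z),\\[1mm]
\langle D_2\phi(\bar z)+\beta\,p\circ B,\ u-\bar u\rangle\leq0\quad\text{for all }u\in V.
\end{array}
\right\}
\end{equation}
This is the \emph{modified golden rule}. It is the Pontryagin principle for the constant process $\bar z$, with the multiplier $\lambda_0=1$ on the criterion and the costates $p_t=\beta^tp$. For convex models such stationary prices are classical \cite{Ga,KM}. Without convexity one cannot simply assume that the multipliers converge together with the process; see \cite{SW} for the consequences of that assumption in optimal taxation. We ask when (\ref{eq12}) is really necessary.

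Two general approaches to infinite-horizon Pontryagin principles are available. The first one is the reduction to finite horizon of Blot and Chebbi \cite{BCh,BH}, which compares the optimal process with processes that return to it. In Banach spaces it was developed by Bachir and Blot under conditions of finite codimension \cite{BB1,BB2}; see \cite{LLZZ} for the general role of such conditions. In \cite{BB3}, which is our starting point, they replace finite codimension by recursive assumptions. At a steady state with an interior control these read $AB(U)+B(U)=X$, which is exact controllability in two steps. The second approach \cite{AKV,DH} lets the variations run forever and defines the costate by a series, here $\sum_t\beta^tD_1\phi(\bar z)\circ A^t$. It needs the discount to dominate the effect of the variations on the payoff.

Neither approach yields (\ref{eq12}) in general when the linearization has an uncontrollable mode $\mu$ with $|\mu|>1/\beta$. The difficulty is visible on the payoff. If $\beta<1$, a perturbation of size $\varepsilon$ of this mode can cost $\varepsilon^{\vartheta}$, where $\vartheta=\log(1/\beta)/\log|\mu|<1$, and this exceeds every first-order gain. In infinite dimension the situation is not exceptional, since no feedback moves the essential spectrum of $A$ when $B$ is compact.

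We show that, for smooth stationary problems with bounded losses, \emph{only the real positive modes are an obstruction}. The rule (\ref{eq12}) holds as soon as
$$(\lambda I-A)(X)+B(\R_+(V-\bar u))=X\quad\text{for all real }\lambda\geq1/\beta.$$
We assume no controllability, stabilizability, finite codimension, separability or interiority of the control set. To our knowledge the result is new even in finite dimension. We also prove a converse, and we determine the amount of smoothness which is needed. Stationarity is essential to the method: unlike \cite{BB3}, we do not treat time-dependent data, and our multipliers belong to the limit steady state, not to the transient part of the optimal process.

The proof goes as follows.\\
\underline{First step}: if (\ref{eq12}) fails, the linearized system has a profitable solution $\lambda^t\zeta$, $t\leq0$, with $\lambda$ slightly larger than $1/\beta$. We complete it into a series solution of the nonlinear system, which leaves $\bar z$ at $t=-\infty$.\\
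\underline{Second step}: we approximate this solution by solutions with larger and larger rates, moving $\lambda$ along the real axis by small steps. The spectrum which lies off this axis is never met.\\
\underline{Third step}: once the rate exceeds the Lipschitz constant of $f$, the remote past can be cut off. This gives a true process which starts exactly at $\bar x$. Its gain, valued at the final date, is unbounded as $\lambda\downarrow1/\beta$, while the loss after that date is bounded.

Several ingredients have well-known origins. Range conditions of the above form come from Hautus \cite{Ha}, and the special role of real eigenvalues for constrained linear systems from Brammer \cite{Br}. The series of the first step is Poincar\'e's parametrization of an invariant curve, see \cite{CFL}. The second step is a nonlinear and constrained counterpart of the displacement of poles in Runge's theorem. Time-shifted controls are used to handle finitely many uncontrollable oscillating modes in the power series method, see \cite{Ce}. That analytic systems can follow oscillatory unstable equilibria for some time is known from delayed bifurcations, see \cite{Ba}.

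Section 2 contains the hypotheses and the statements, and Section 3 the linear tools. The construction of the comparison processes occupies Section 4. The main theorem is proved in Section 5, the controllability theorem in Section 6, and the converse results in Section 7.

\section{The main results}
Let $(\hat z_t)$ be an optimal process. A steady state $\bar z\in\Omega\times V$ is a \emph{limit steady state} of $(\hat z_t)$ when there are dates $t_j\in\N$ such that $\hat z_{t_j+t}\to\bar z$ as $j\to+\infty$, for each $t\in\N$. This holds in particular when $\hat z_t\to\bar z$, or when the constant process $\bar z$ is itself the optimal process. We set $K:=\R_+(V-\bar u)$, and $\spr(A)$ denotes the spectral radius of $A$. Our hypotheses are the following.
\vskip2mm
\noindent
{\bf (H1)}: $\Omega$ is open, and $V$ is closed and convex.
\vskip2mm
\noindent
{\bf (H2)}: $\phi$ is continuous near $\bar z$ and Fr\'echet differentiable at $\bar z$.
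\vskip2mm
\noindent
{\bf (H3)}: $f$ is of class $C^1$ near $\bar z$, and one of the following conditions holds.
\begin{enumerate}
\item[(a)] $f$ is analytic near $\bar z$.
\item[(b)] There are a real number $s>1$ with $\beta^s\,\spr(A)<1$ and a continuous polynomial $g$ such that $f(\bar z+z)=\bar x+g(z)+O(\Vert z\Vert^s)$ as $z\to0$.
\end{enumerate}
\noindent
{\bf (H4)}: There are $\delta,M>0$ such that, for every $i\in\N$ and every $\xi\in\Omega$ with $\Vert\xi-\bar x\Vert\leq\delta$, some $(z_t)\in Adm(\xi)$ satisfies
$$\limsup_{T\to+\infty}\sum_{t=0}^T\beta^t(\phi(\hat z_{i+t})-\phi(z_t))\leq M.$$
{\bf (H5)}: $(\lambda I-A)(X)+B(K)=X$ for every real $\lambda\geq1/\beta$.
\vskip2mm
As in \cite{BB3}, regularity near $\bar z$ refers to an extension to a neighborhood of $\bar z$ in $X\times U$. When $\beta<1$, (H3) holds for every $f$ of class $C^\infty$, and (H4) holds for every bounded $\phi$. When $\beta=1$, (H4) holds for instance if $\phi$ is bounded, the optimal process is constant, and the states near $\bar x$ can be led to $\bar x$ in a bounded number of steps, possibly with large controls. The cone $K$ in (H5) is not replaced by its closure.

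\begin{theorem}\label{th21}
Let $\bar z$ be a limit steady state of an optimal process. Under {\rm (H1--H5)} there exists $p\in X^*$ which satisfies {\rm (\ref{eq12})}.
\end{theorem}

For an interior control, the recursive assumption $AB(U)+B(U)=X$ implies (H5), because $ABv=(\lambda I-A)(-Bv)+\lambda Bv$. But (H5) also holds, for all $B$ and $V$, whenever the spectrum of $A$ misses $[1/\beta,+\infty)$. Then $p=D_1\phi(\bar z)\circ(I-\beta A)^{-1}$, so the series formula of \cite{AKV} remains valid by analytic continuation even when the series diverges. In a Hilbert space, for example, the bound $\beta\Vert A\Vert<1$ can be replaced by the one-sided bound $\beta\sup_{\Vert x\Vert=1}\langle Ax,x\rangle<1$.

In many cases (H5) can be removed if abnormal multipliers are allowed. The next two results apply, in particular, when $X$ is finite dimensional or a power of $A$ is compact.

\begin{corollary}\label{cor22}
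Let $\bar z$ be a limit steady state of an optimal process. Assume {\rm (H1--H4)}, and that $(\lambda I-A)(X)$ has finite codimension for every real $\lambda\geq1/\beta$. Then either {\rm (\ref{eq12})} has a solution, or there are a real number $\lambda\geq1/\beta$ and $q\in X^*\setminus\{0\}$ such that
\begin{equation}\label{eq21}
q\circ A=\lambda q,\qquad\langle q\circ B,u-\bar u\rangle\leq0\quad\text{for all }u\in V.
\end{equation}
In both cases the constant process $\bar z$ satisfies the Pontryagin principle with costates of the form $p_t=\mu^tp_0$, where $0<\mu\leq\beta$.
\end{corollary}

\begin{theorem}\label{th23}
Let $A\in\mathfrak L(X,X)$ be such that $\lambda I-A$ is Fredholm for every real $\lambda>1$. Let $B\in\mathfrak L(U,X)$, and let $V\neq\{0\}$ be a closed convex set containing $\bar u=0$. The following assertions are equivalent.
\begin{enumerate}
\item[(i)] $(\lambda I-A)(X)+B(K)=X$ for every real $\lambda>1$.
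\item[(ii)] System {\rm (\ref{eq12})} has a solution at $\bar z=0$ whenever $\beta\in(0,1)$, $\Omega=X$, $f$ and $\phi$ are of class $C^\infty$ on $X\times U$, $\phi$ is bounded, $f(0)=0$, $D_1f(0)=A$, $D_2f(0)=B$, and the zero process is optimal.
\end{enumerate}
\end{theorem}

Section 7 also shows that no point of the half-line can be omitted in (H5), and that the bound $1$ on $\beta^s\,\spr(A)$ in (H3) cannot be raised, for any $s>1$.

The construction behind Theorem \ref{th21} has a consequence which involves no optimization.

\begin{theorem}\label{th24}
Assume {\rm (H1)}. Let $(\bar z_\theta)_{0\leq\theta\leq1}$ be a continuous path of steady states whose controls are interior to $V$. Assume that $f$ is analytic near the path and that
$$(\lambda I-D_1f(\bar z_\theta))(X)+D_2f(\bar z_\theta)(U)=X\quad\text{for all real }\lambda\geq1\text{ and all }\theta.$$
Then, for every $\varepsilon>0$, there is a finite process from $\bar x_0$ which stays within distance $\varepsilon$ of the path and satisfies $\Vert x_T-\bar x_1\Vert<\varepsilon$.
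\end{theorem}

Transfer along a path of steady states is obtained in \cite{KBGB} for asymptotically stable states, and in the quasi-static deformation method of Coron and Tr\'elat \cite{CT} by stabilizing the linearization. In Theorem \ref{th24} the steady states may be unstable and impossible to stabilize.

\begin{example}\label{ex25}
Consider a continuum of Ricker populations, indexed by their growth rate $y\in[y_0,y_1]$ with $1<y_0<y_1$, and subject to a common harvesting effort:
$$f(x,u)(y)=x(y)\,e^{\,y-u-x(y)},\qquad u\in V=[0,1].$$
We take $X=C([y_0,y_1])$ and $\Omega=\{x:0<x<e^{y_1}\}$. The steady states are given by $\bar x(y)=y-\bar u$. The operator $A$ is the multiplication by $1-\bar x$, and $Bv=-v\bar x$. Since $\bar x>0$, $\lambda I-A$ is invertible for all $\lambda\geq1$. Hence (\ref{eq12}) holds at every limit steady state, for every $\beta<1$ and every bounded $C^1$ payoff. Moreover, any steady state with $0<\bar u<1$ can be approached from any other such state, uniformly in $y$.

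Here $B$ has rank one, so the hypotheses of \cite{BB2,BB3} fail. The vectors $A^t\bar x$ are linearly independent, so no nonzero variation brings the linearized state back to $0$. If $y_0>2+1/\beta$, then $\Vert A^t\xi\Vert\geq(y_0-2)^t\Vert\xi\Vert$, and every nonzero $\xi\in X$ grows faster than $\beta^{-t}$.
\end{example}

\section{Functional analytic results}
In Sections 3 and 4 we assume (H1), (H3) and (H5). After a translation, $\bar z=0$. We set $r:=1/\beta\geq1$. The space $Z:=X\times U$ has the maximum norm, the components of $z\in Z$ are denoted by $z^x$ and $z^u$, and $Fz:=Az^x+Bz^u$. We fix a number $\ell>\Vert A\Vert$. In case (b) of (H3) we first choose an equivalent norm on $X$ such that $\Vert A\Vert<r^s$, and we take $\ell<r^s$.

Let $\gamma:U\to[0,+\infty]$ be the gauge of $W:=\{u\in V:\Vert u\Vert\leq1\}$, and set
$$[z]:=\max\{\Vert z^x\Vert,\gamma(z^u)\}.$$
This function is sublinear and lower semicontinuous, and $[z]\geq\Vert z\Vert$. Hence $[\sum_iz_i]\leq\sum_i[z_i]$ for every series whose right-hand side is finite. The value $[z]$ is finite exactly when $z\in X\times K$, and $[z]\leq1$ implies $z^u\in V$.

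\begin{lemma}\label{lem31}
There exists $\kappa>0$ such that, for every real $\mu\geq r$ and every $y\in X$, some $z\in Z$ satisfies $\mu z^x-Fz=y$ and $[z]\leq\kappa\mu^{-1}\Vert y\Vert$.
\end{lemma}
\begin{proof}
We use the Robinson--Ursescu theorem \cite{Ro,Ur} in the following form: if $L\in\mathfrak L(Z,X)$, if $S$ is a closed bounded convex set containing $0$, and if $\R_+L(S)=X$, then $L(S)$ is a neighborhood of $0$. By (H5) it applies to $L_\mu z:=\mu z^x-Fz$ and $S:=\{z:[z]\leq1\}$. So for each $\mu\geq r$ there is $\kappa_\mu$ such that $L_\mu z=y$ has a solution with $[z]\leq\kappa_\mu\Vert y\Vert$.

If $|\mu'-\mu|\kappa_\mu\leq1/2$, this solution satisfies $\Vert y-L_{\mu'}z\Vert\leq\Vert y\Vert/2$. Repeating the operation on the residual and summing, we see that the constant $2\kappa_\mu$ is valid for $\mu'$. Hence one constant is valid on each compact subset of $[r,+\infty)$. For $\mu\geq2\Vert A\Vert$ we take $z=((\mu I-A)^{-1}y,0)$, and then $[z]\leq2\mu^{-1}\Vert y\Vert$.
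\end{proof}

\begin{lemma}\label{lem32}
Let $c\in Z^*$. Assume that $c(\zeta)\leq0$ for every $\zeta\in X\times K$ such that $r\zeta^x=F\zeta$. Then there is $p\in X^*$ such that $c(z)\leq p(z^x)-\beta p(Fz)$ for all $z\in X\times K$.
\end{lemma}
\begin{proof}
Set $\pi(y):=\inf\{-c(z):z\in X\times K,\ L_rz=y\}$. Lemma \ref{lem31} gives $\pi(y)\leq\kappa\Vert c\Vert\Vert y\Vert$. If $z'\in X\times K$ solves $L_rz'=-y$, the assumption gives $\pi(y)\geq c(z')$. Thus $\pi$ is finite and sublinear. By the Hahn--Banach theorem there is a linear functional $q$ with $-q\leq\pi$, and it is continuous by the upper bound on $\pi$. Then $c(z)\leq q(L_rz)$ on $X\times K$, and we take $p:=rq$.
\end{proof}

We need a version of Lemma \ref{lem31} for polynomials in the time variable, with a bound which is independent of the degree. For $h>0$ and a power series $P(n)=\sum_{j\geq0}P^{(j)}(0)n^j/j!$ with coefficients in a Banach space, we set
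$$\Vert P\Vert_h:=\sum_{j\geq0}h^{-j}\Vert P^{(j)}(0)\Vert.$$
When the coefficients are in $Z$ we also set
$$[P]_h:=\sum_{j\geq0}h^{-j}[P^{(j)}(0)],\qquad P^\sharp(n):=\sum_{j\geq0}[P^{(j)}(0)]\frac{n^j}{j!}\quad(n\geq0).$$
The following inequalities hold whenever their right-hand sides are finite, for $n\geq0$ and for any continuous $m$-linear mapping $\Phi$:
\begin{gather}
\Vert P(n)\Vert\leq e^{hn}\Vert P\Vert_h,\qquad[P(n)]\leq P^\sharp(n)\leq e^{hn}[P]_h,\label{eq31}\\
\Vert P(\cdot-1)-P\Vert_h\leq(e^h-1)\Vert P\Vert_h,\label{eq32}\\
\Vert\Phi(P_1,\dots,P_m)\Vert_{h_1+\dots+h_m}\leq\Vert\Phi\Vert\,\Vert P_1\Vert_{h_1}\cdots\Vert P_m\Vert_{h_m}.\label{eq33}
\end{gather}
Indeed, (\ref{eq31}) follows from $(hn)^j/j!\leq e^{hn}$, and (\ref{eq32}) from Taylor's formula and $\Vert P'\Vert_h\leq h\Vert P\Vert_h$. For (\ref{eq33}) one uses the Leibniz formula and
$$\frac{j!}{j_1!\cdots j_m!}\,h_1^{j_1}\cdots h_m^{j_m}\leq(h_1+\dots+h_m)^j,\qquad j=j_1+\dots+j_m.$$
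Finally, let $P$ be a polynomial with coefficients in $X\times K$, let $0<\eta<h$, and let $Q(n):=e^{\eta n}P(n)$. Since $\eta$ is positive, sublinearity gives $[Q^{(j)}(0)]\leq\sum_i\binom ji\eta^{j-i}[P^{(i)}(0)]=O(j^{\deg P}\eta^j)$. Therefore
\begin{equation}\label{eq34}
[Q]_h<+\infty\qquad\text{and}\qquad Q^\sharp(n)\leq e^{\eta n}P^\sharp(n).
\end{equation}
For a series $P$ with values in $Z$ we define
$$(\Lambda_\mu P)(n):=\mu P^x(n-1)-FP(n).$$
By (\ref{eq32}), $\Lambda_\mu$ is continuous for each norm $\Vert\cdot\Vert_h$.

\begin{lemma}\label{lem33}
Let $\mu\geq r$ and $\kappa(e^h-1)\leq1/2$. For every polynomial $Y$ with coefficients in $X$ there is a polynomial $P$ with coefficients in $X\times K$ such that $\Lambda_\mu P=Y$ and $[P]_h\leq2\kappa\Vert Y\Vert_h$.
\end{lemma}
\begin{proof}
Applying Lemma \ref{lem31} to each coefficient, we find a polynomial $Q$ such that $\deg Q\leq\deg Y$, $\mu Q^x-FQ=Y$ and $[Q]_h\leq\kappa\mu^{-1}\Vert Y\Vert_h$. The residual
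$$Y-\Lambda_\mu Q=\mu\,(Q^x-Q^x(\cdot-1))$$
is zero or has a smaller degree than $Y$. By (\ref{eq32}) its norm is at most $\Vert Y\Vert_h/2$. We repeat the operation until the residual vanishes, and we add the polynomials so obtained.
\end{proof}

\section{Reduction to a finite past}
In case (a) of (H3) we set $g:=f$ and $s:=2$. In both cases there are $R\geq1$ and continuous $m$-linear mappings $g_m$ such that, near $0$,
$$g(z)=Fz+\sum_{m\geq2}g_m(z,\dots,z),\qquad\Vert g_m\Vert\leq R^m.$$
We choose $\delta_0\in(0,1/(2R)]$ and $b\geq0$, with $b=0$ in case (a), so that for $\Vert z\Vert\leq\delta_0$ this expansion is valid and
\begin{equation}\label{eq41}
z^x\in\Omega,\qquad\Vert D_1f(z)\Vert\leq\ell,\qquad\Vert f(z)-g(z)\Vert\leq b\Vert z\Vert^s.
\end{equation}
The coefficient of $\tau^k$ in $g(\sum_{i\geq1}\tau^i\zeta_i)$ is $F\zeta_k+G_k(\zeta_1,\dots,\zeta_{k-1})$, where $G_1:=0$ and
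$$G_k(\zeta_1,\dots,\zeta_{k-1}):=\sum_{m=2}^k\ \sum_{\substack{k_1+\dots+k_m=k\\k_i\geq1}}g_m(\zeta_{k_1},\dots,\zeta_{k_m}).$$
Hence a series $H(\tau)=\sum_{k\geq1}\tau^k\zeta_k$ formally solves $H^x(\lambda\tau)=g(H(\tau))$ if and only if
\begin{equation}\label{eq42}
\lambda^k\zeta_k^x-F\zeta_k=G_k(\zeta_1,\dots,\zeta_{k-1})\quad\text{for all }k\geq1.
\end{equation}
If $(\zeta_k)$ solves (\ref{eq42}), so does $(a^k\zeta_k)$ for every $a>0$.

\begin{lemma}\label{lem41}
There is $a_1>0$ with the following property. If $\lambda\geq r$, $\lambda\zeta_1^x=F\zeta_1$ and $[\zeta_1]\leq a_1$, then $\zeta_1$ is the first term of a solution of {\rm (\ref{eq42})} such that $[\zeta_k]\leq1$ for all $k$.
\end{lemma}
\begin{proof}
Take $a_1$ such that $4Ra_1\leq1$ and $8\kappa R^2a_1\leq1$. Choose $\zeta_2,\zeta_3,\dots$ successively by Lemma \ref{lem31}, with $\mu=\lambda^k\geq r$. The sums $\Sigma_k:=[\zeta_1]+\dots+[\zeta_k]$ satisfy $\Sigma_k\leq a_1+\kappa\sum_{m\geq2}(R\Sigma_{k-1})^m$. If $\Sigma_{k-1}\leq2a_1$, then $\Sigma_k\leq a_1+8\kappa R^2a_1^2\leq2a_1$. By induction $\Sigma_k\leq2a_1\leq1$ for all $k$.
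\end{proof}

From now on the variable $n$ counts time backwards from the final date.

\begin{definition}\label{def42}
Let $N\geq1$ and $\lambda>r$. An \emph{$N$-jet of rate $\lambda$} is a list of functions $w_k(n)=\lambda^{-kn}P_k(n)$, $1\leq k\leq N$, where the $P_k$ are polynomials with coefficients in $X\times K$ such that
\begin{equation}\label{eq43}
\Lambda_{\lambda^k}P_k=G_k(P_1,\dots,P_{k-1}).
\end{equation}
We set $w_k^\sharp(n):=\lambda^{-kn}P_k^\sharp(n)$, so that $[w_k(n)]\leq w_k^\sharp(n)$ for $n\geq0$.
\end{definition}
After multiplication by $\lambda^{-kn}$, (\ref{eq43}) becomes
\begin{equation}\label{eq44}
w_k^x(n-1)=Fw_k(n)+G_k(w_1(n),\dots,w_{k-1}(n)),\qquad n\in\R.
\end{equation}
The rate does not appear in these equations. The next lemma is the central point of the paper: the rate can be increased at will, at the price of an arbitrarily small change of the jet.

\begin{lemma}\label{lem43}
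Let $r<\rho<\lambda<\lambda_*$ and $\varepsilon>0$. For every $N$-jet $(w_k)$ of rate $\lambda$ there is an $N$-jet $(\tilde w_k)$ of rate $\lambda_*$ such that, for all $k\leq N$ and $n\geq0$,
\begin{equation}\label{eq45}
\Vert\tilde w_k(n)-w_k(n)\Vert\leq\varepsilon\rho^{-kn},\qquad\tilde w_k^\sharp(n)\leq w_k^\sharp(n)+\varepsilon\rho^{-kn}.
\end{equation}
\end{lemma}
\begin{proof}
Choose $h>0$ such that $\lambda e^{-h}\geq\rho$ and $\kappa(e^{Nh}-1)\leq1/2$. These conditions persist when $\lambda$ increases, and the errors in (\ref{eq45}) add up when the rate is changed several times. Dividing $[\log\lambda,\log\lambda_*]$ into finitely many short intervals, we may therefore assume that $\lambda_*=\lambda e^\eta$ with $0<\eta<h$.

Set $Q_k(n):=e^{k\eta n}P_k(n)$. Then $w_k(n)=\lambda_*^{-kn}Q_k(n)$, and (\ref{eq44}) gives
\begin{equation}\label{eq46}
\Lambda_{\lambda_*^k}Q_k=G_k(Q_1,\dots,Q_{k-1}).
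\end{equation}
By (\ref{eq34}), $[Q_k]_{kh}$ is finite. So the Taylor polynomial $Q_{k,J}$ of order $J$ of $Q_k$ has its coefficients in $X\times K$, and
$$Q_{k,J}^\sharp(n)\leq Q_k^\sharp(n)\leq e^{k\eta n}P_k^\sharp(n),\qquad\lim_{J\to+\infty}\Vert Q_{k,J}-Q_k\Vert_{kh}=0.$$
We correct these polynomials by induction on $k$. Suppose that the polynomials $P_{i,J}$ are defined for $i<k$ and that $\Vert P_{i,J}-Q_i\Vert_{ih}\to0$. Consider the polynomial
$$Y_{k,J}:=G_k(P_{1,J},\dots,P_{k-1,J})-\Lambda_{\lambda_*^k}Q_{k,J}.$$
In each term of $G_k$ the indices add up to $k$. Hence (\ref{eq33}), the continuity of $\Lambda_{\lambda_*^k}$ and (\ref{eq46}) give $\Vert Y_{k,J}\Vert_{kh}\to0$. Lemma \ref{lem33}, used with $\lambda_*^k$ and $kh$, provides a polynomial $\Delta_{k,J}$ with coefficients in $X\times K$ such that
$$\Lambda_{\lambda_*^k}\Delta_{k,J}=Y_{k,J},\qquad\lim_{J\to+\infty}[\Delta_{k,J}]_{kh}=0.$$
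We set $P_{k,J}:=Q_{k,J}+\Delta_{k,J}$. Then $\Vert P_{k,J}-Q_k\Vert_{kh}\to0$, which completes the induction.

By construction the functions $\tilde w_k(n):=\lambda_*^{-kn}P_{k,J}(n)$ form an $N$-jet of rate $\lambda_*$. From (\ref{eq31}) and $\lambda_*^{-kn}e^{khn}\leq\rho^{-kn}$ we get
$$\Vert\tilde w_k(n)-w_k(n)\Vert\leq\Vert P_{k,J}-Q_k\Vert_{kh}\,\rho^{-kn},\qquad\tilde w_k^\sharp(n)\leq w_k^\sharp(n)+[\Delta_{k,J}]_{kh}\,\rho^{-kn}.$$
It remains to take $J$ large.
\end{proof}

We set $C_0:=0$ in case (a) and $C_0:=4^sb/(r^s-\ell)$ in case (b). We fix $a_0>0$ such that $8a_0\leq\delta_0$ and $4C_0a_0^s\leq\delta_0$. It is important that these constants do not depend on the numbers $\lambda$ and $\rho$ below.

\begin{proposition}\label{prop44}
Let $r<\rho<\lambda$ and $0<a\leq a_0$. Let $(\zeta_k)$ be a solution of {\rm (\ref{eq42})} such that $[\zeta_k]\leq a^k$ for all $k$, and let $H(\tau):=\sum_{k\geq1}\tau^k\zeta_k$. For every $\varepsilon>0$ and every sufficiently large $T$ there is a finite process $(z_0,\dots,z_T)$ from $0$ such that
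$$\Vert z_{T-n}-H(\lambda^{-n})\Vert\leq(\varepsilon+C_0a^s)\,\rho^{-n},\qquad0\leq n\leq T.$$
\end{proposition}
\begin{proof}
We may assume that $\varepsilon\leq\delta_0/4$. Since $\rho>1$ and $a<1$, we can fix $N$ such that
$$\rho^{N+1}\geq2\ell,\qquad(N+2)a^{N+1}+2^{1-N}\leq\varepsilon/2.$$
\underline{An approximate process.} The functions $\lambda^{-kn}\zeta_k$, $k\leq N$, form an $N$-jet of rate $\lambda$. We apply Lemma \ref{lem43} to it, with the error $a^{N+1}$ and a rate $\lambda_*>\max\{\lambda,\ell\}$. Let $(w_k)$ be the new jet and $w:=w_1+\dots+w_N$. For $n\geq0$ we have
\begin{gather}
[w_k(n)]\leq(2a\rho^{-n})^k,\qquad[w(n)]\leq4a\rho^{-n}\leq\delta_0/2,\label{eq47}\\
\Vert w(n)-H(\lambda^{-n})\Vert\leq(N+2)a^{N+1}\rho^{-n}.\label{eq48}
\end{gather}
In particular $w(n)\in\Omega\times V$. Set $w_k:=0$ for $k>N$. By (\ref{eq44}),
$$g(w(n))-w^x(n-1)=\sum_{k>N}G_k(w_1(n),\dots,w_{k-1}(n)).$$
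The sum which defines $G_k$ has fewer than $2^k$ terms, each of norm at most $(2Ra\rho^{-n})^k$. Since $4Ra\leq1/2$, we obtain with (\ref{eq41}) and (\ref{eq47})
\begin{equation}\label{eq49}
d(n):=\Vert f(w(n))-w^x(n-1)\Vert\leq2^{-N}\rho^{-(N+1)n}+b(4a)^s\rho^{-sn}.
\end{equation}
\underline{The true process.} Start from $x_0=0$ and use the controls $u_{T-n}:=w^u(n)\in V$. Set $e(n):=\Vert x_{T-n}-w^x(n)\Vert$. If $1\leq n\leq T$ and $e(n)\leq\delta_0/2$, the mean value inequality and (\ref{eq41}) give $e(n-1)\leq\ell e(n)+d(n)$. We compare $e(n)$ with
$$E(n):=\ell^{T-n}\Vert w(T)\Vert+\sum_{i\geq1}\ell^{i-1}d(n+i),$$
which satisfies $E(T)\geq e(T)$ and $E(n-1)=\ell E(n)+d(n)$. From (\ref{eq49}), $\rho^{N+1}\geq2\ell$ and $\rho>r$ we deduce, for $0\leq n\leq T$,
$$E(n)\leq\big(\max\{\ell,\rho\}^T\Vert w(T)\Vert+2^{1-N}+C_0a^s\big)\rho^{-n}.$$
Now $\Vert w(T)\Vert$ is bounded by a polynomial in $T$ times $\lambda_*^{-T}$, and $\lambda_*>\max\{\ell,\rho\}$. So the first term in the parenthesis is at most $\varepsilon/2$ for all large $T$. Then $E(n)\leq\delta_0/2$, and a downward induction gives $e(n)\leq E(n)$ for $0\leq n\leq T$. Adding (\ref{eq48}) yields the conclusion.
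\end{proof}

\section{Proof of the main theorem}
We keep $\bar z=0$. Optimality is used only through the following lemma.

\begin{lemma}\label{lem51}
There is $\delta_1>0$ such that every finite process $(z_0,\dots,z_T)$ from $0$ with $\max_t\Vert z_t\Vert<\delta_1$ satisfies
$$\sum_{n=1}^Tr^n(\phi(z_{T-n})-\phi(0))\leq M.$$
\end{lemma}
\begin{proof}
Take $\delta_1\leq\delta$ such that $f$ and $\phi$ are continuous on the part of their domain where $\Vert z\Vert<\delta_1$. Let $(t_j)$ be as in the definition of a limit steady state. We follow the optimal process until the date $t_j$, and then we apply the controls $u_0,\dots,u_{T-1}$. This produces states $x_0^j=\hat x_{t_j},x_1^j,\dots,x_T^j$, and by continuity $x_t^j\to x_t$ as $j\to+\infty$. For large $j$ we have $\Vert x_T^j\Vert\leq\delta$, and we continue with the process given by (H4) for $\xi=x_T^j$ and $i=t_j+T$. Optimality implies
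$$0\leq\sum_{t=0}^{T-1}\beta^t\big(\phi(\hat z_{t_j+t})-\phi(x_t^j,u_t)\big)+\beta^TM.$$
We let $j\to+\infty$ and multiply by $r^T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th21}]
Let $c:=D\phi(0)$. The conclusion of Lemma \ref{lem32}, applied to $z=(\pm x,0)$ and to $z=(0,u)$, is (\ref{eq12}). So it suffices to verify the assumption of that lemma. Suppose on the contrary that
$$\zeta\in X\times K,\qquad r\zeta^x=F\zeta,\qquad c(\zeta)>0.$$
We scale $\zeta$ so that $[\zeta]\leq a_1/2$, and we write $c(\zeta)=2\alpha$.

For $\lambda>r$, Lemma \ref{lem31} gives $\zeta'$ such that $\lambda(\zeta')^x-F\zeta'=(r-\lambda)\zeta^x$ and $[\zeta']\leq\kappa(\lambda-r)\Vert\zeta\Vert$. If $\lambda$ is close enough to $r$, the vector $\zeta_1:=\zeta+\zeta'$ satisfies
$$\lambda\zeta_1^x=F\zeta_1,\qquad[\zeta_1]\leq a_1,\qquad c(\zeta_1)\geq\alpha.$$
Let $(\zeta_k)$ be given by Lemma \ref{lem41}. For $0<a\leq a_0$ we apply Proposition \ref{prop44} to $(a^k\zeta_k)$, with $\rho:=\sqrt{r\lambda}$ and $\varepsilon:=a^2$. For all large $T$ we obtain a finite process from $0$ such that
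$$\Vert z_{T-n}-a\lambda^{-n}\zeta_1\Vert\leq(3a^2+C_0a^s)\rho^{-n},\qquad0\leq n\leq T.$$
Since $s>1$ and $\phi$ is differentiable at $0$, we can fix $a$, independently of $\lambda$ and $T$, so small that
$$2a<\delta_1,\qquad3a^2+C_0a^s\leq a\min\Big\{1,\frac{\alpha}{8\Vert c\Vert}\Big\},$$
and that $|\phi(z)-\phi(0)-c(z)|\leq\alpha\Vert z\Vert/16$ when $\Vert z\Vert\leq2a$. Then $\Vert z_{T-n}\Vert\leq2a\rho^{-n}$ and
$$\phi(z_{T-n})-\phi(0)\geq a\alpha\Big(\lambda^{-n}-\frac14\rho^{-n}\Big).$$
Set $\vartheta:=r/\rho<1$, so that $r/\lambda=\vartheta^2$. Using Lemma \ref{lem51} and letting $T\to+\infty$, we get
$$M\geq a\alpha\sum_{n\geq1}\Big(\vartheta^{2n}-\frac14\vartheta^n\Big)=a\alpha\,\frac{\vartheta(3\vartheta-1)}{4(1-\vartheta^2)}.$$
When $\lambda\downarrow r$ we have $\vartheta\uparrow1$, and the right-hand side tends to $+\infty$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor22}]
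If (H5) holds, we apply Theorem \ref{th21}. Suppose that it fails at $\lambda$. The range of $\lambda I-A$ is closed, since it is an operator range of finite codimension. The image of $B(K)$ in the finite-dimensional space $X/(\lambda I-A)(X)$ is a convex cone which is not the whole space. So a nonzero linear functional is nonpositive on it, and the lift $q$ of this functional satisfies (\ref{eq21}). The multipliers are then $\lambda_0=0$ and $p_t=\lambda^{-t}q$.
\end{proof}

\section{Proof of the controllability theorem}
We use the theorem of Graves \cite{Gr} in the following form. Let $L$ be a continuous linear mapping between Banach spaces such that each $y$ has a preimage of norm at most $\kappa'\Vert y\Vert$. If $\Psi-L$ is Lipschitzian with constant $1/(2\kappa')$ on the closed ball with center $H_0$ and radius $2\kappa'\Vert\Psi(H_0)\Vert$, then $\Psi$ has a zero in this ball.

\begin{proof}[Proof of Theorem \ref{th24}]
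Sections 3 and 4 apply at each point of the path, with $r=1$, $K=U$ and $C_0=0$. We decrease $\delta_0$ so that $V$ contains the ball of radius $\delta_0$ around the steady control; then $\Vert z\Vert\leq[z]\leq\Vert z\Vert/\delta_0$. The constants $R,\delta_0,\ell,\kappa,a_0$ can be chosen independently of $\theta$. Indeed, bounds on the expansion of an analytic mapping are locally uniform, the iteration in the proof of Lemma \ref{lem31} shows that its conclusion is stable under small changes of $F$, and the path is compact.

\underline{Local step.} Fix $a\in(0,a_0]$ with $3a<\varepsilon$, and translate a point of the path to $0$. We claim that every steady state $z_*$ close enough to $0$ can be approached arbitrarily closely by the endpoints of finite processes from $0$ which satisfy $\Vert z_t\Vert\leq3a$.

For $E=X$ or $E=Z$, let $\mathcal A(E)$ be the Banach space of the series $H(\tau)=\sum_{k\geq1}\tau^k\zeta_k$ with coefficients in $E$ such that $\Vert H\Vert:=\sum_ka^{-k}\Vert\zeta_k\Vert<+\infty$. For $\lambda\geq1$ and small $H\in\mathcal A(Z)$ we set
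$$\Psi_\lambda(H)(\tau):=H^x(\tau)-f(H(\tau/\lambda)).$$
The zeros of $\Psi_\lambda$ solve (\ref{eq42}). The linear part $\mathcal L_\lambda$ of $\Psi_\lambda$ acts on the coefficients by $\zeta_k\mapsto\zeta_k^x-\lambda^{-k}F\zeta_k$. By Lemma \ref{lem31}, each $Y\in\mathcal A(X)$ has a preimage under $\mathcal L_\lambda$ of norm at most $\kappa\Vert Y\Vert$. On the ball $\Vert H\Vert\leq\omega$, the mapping $\Psi_\lambda-\mathcal L_\lambda$ has the Lipschitz constant $\sum_{m\geq2}mR^m\omega^{m-1}$. We fix $\omega\in(0,\delta_0]$ so that this constant is at most $1/(4\kappa)$.

Let $\mathcal A_0(E)$ be the closed subspace defined by $H(1)=0$. If $Y=\sum_k\tau^ky_k$ belongs to $\mathcal A_0(X)$, then $Y=(1-\tau)\tilde Y$, where $\tilde Y$ has the coefficients $-\sum_{i>k}y_i$, and $\Vert\tilde Y\Vert\leq\frac a{1-a}\Vert Y\Vert$. The multiplication by $1-\tau$ has norm at most $1+1/a$ and commutes with $\mathcal L_1$. Hence $Y$ has a preimage in $\mathcal A_0(Z)$ of norm at most $\kappa\frac{1+a}{1-a}\Vert Y\Vert\leq2\kappa\Vert Y\Vert$.

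Since $z_*$ is a steady state, the mapping $\tilde H\mapsto\Psi_1(\tau z_*+\tilde H)$ sends small elements of $\mathcal A_0(Z)$ into $\mathcal A_0(X)$. Its value at $0$ is $\tau f(z_*)-f(\tau z_*)$, of norm at most $2\sum_{m\geq2}(R\Vert z_*\Vert/a)^m$. We apply the theorem of Graves with $\kappa'=2\kappa$. If $\Vert z_*\Vert$ is below a threshold which depends only on $a,\kappa,R,\delta_0$, we obtain $H$ such that
$$\Psi_1(H)=0,\qquad H(1)=z_*,\qquad\Vert H\Vert<\omega.$$
By dominated convergence, $\Psi_\lambda(H)\to0$ in $\mathcal A(X)$ as $\lambda\downarrow1$. A second use of the theorem of Graves, now on $\mathcal A(Z)$, gives zeros $H_\lambda$ of $\Psi_\lambda$ such that $H_\lambda\to H$. For $\lambda>1$ close to $1$ we have $\Vert H_\lambda\Vert\leq\delta_0$, so the coefficients of $H_\lambda$ satisfy $[\zeta_k]\leq a^k$, and $\Vert H_\lambda(\tau)\Vert\leq2a$ on $[0,1]$. Proposition \ref{prop44} gives finite processes from $0$ with $\Vert z_t\Vert\leq3a$ and with $z_T$ arbitrarily close to $H_\lambda(1)$. Since $H_\lambda(1)\to z_*$, the claim follows.

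\underline{Global step.} The threshold does not depend on $\theta$. So there is a subdivision $0=\theta_0<\dots<\theta_m=1$ such that the claim applies from $\bar z_{\theta_i}$ to $\bar z_{\theta_{i+1}}$ for each $i$. Suppose that a finite list of controls leads $\bar x_{\theta_i}$ into a given open neighborhood of $\bar x_{\theta_{i+1}}$, at distance at most $3a$ from $\bar z_{\theta_i}$. By continuity it leads every state close enough to $\bar x_{\theta_i}$ into the same neighborhood, at distance less than $\varepsilon$ from the path. We choose these lists for $i=m-1,\dots,0$ in turn, and we concatenate them.
\end{proof}

\section{Necessity of the assumptions}
In this section $\Omega=X$, $0\in V$, $f(0)=0$, $\beta<1$ and $r=1/\beta$. All the counterexamples rest on one lemma.

\begin{lemma}\label{lem71}
Let $c\in Z^*$, and let $\nu$ be a continuous nonnegative quadratic form on $X$. Assume that there are $C>0$ and $\omega>r$ such that, along every process of $Adm(0)$ and for every $T$,
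$$\nu(x_T)\leq1\quad\Longrightarrow\quad|c(z_t)|\leq C\omega^{t-T}\ \text{ for all }t<T.$$
Then, for $M_0$ large enough, the zero process is optimal for the payoff
$$\phi(x,u):=\arctan c(x,u)-M_0\frac{\nu(x)}{1+\nu(x)}.$$
This payoff is bounded and analytic, and $D\phi(0)=c$.
\end{lemma}
\begin{proof}
The zero process has the value $0$. If a process satisfies $\nu(x_T)\leq1$ for all $T$, then $c(z_t)=0$ for all $t$, and its value is nonpositive. Otherwise there is $T$ such that $\nu(x_T)\leq1<\nu(x_{T+1})$, and the value is at most
$$\beta^T\Big(C\sum_{n\geq1}(r/\omega)^n+\frac\pi{2(1-\beta)}-\frac{\beta M_0}2\Big).$$
The parenthesis does not depend on the process, and it is negative for large $M_0$.
\end{proof}

\begin{proposition}\label{prop72}
Assume that {\rm (\ref{eq21})} holds with $\bar u=0$, $q\neq0$ and $\lambda>r^2$. Then, for every $c\in Z^*$, there are a polynomial $f$ of degree at most two with $Df(0)=F$ and a bounded analytic $\phi$ with $D\phi(0)=c$ for which the zero process is optimal.
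\end{proposition}
\begin{proof}
Choose $e\in X$ with $q(e)=-1$ and set $f(z):=Fz+c(z)^2e$. Along a process of $Adm(0)$, the numbers $y_t:=-q(x_t)$ satisfy $y_0=0$ and $y_{t+1}\geq\lambda y_t+c(z_t)^2$. Hence $y_T\geq\lambda^{T-t-1}c(z_t)^2$ for $t<T$. Lemma \ref{lem71} applies with $\nu=q^2$ and $\omega=\sqrt\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th23}]
Theorem \ref{th21} shows that (i) implies (ii). Assume that (i) fails at some $\lambda>1$. As in the proof of Corollary \ref{cor22}, there is $q\neq0$ which satisfies (\ref{eq21}). The interval $(1,+\infty)$ lies in the unbounded component of the Fredholm domain of the complexification of $A$. By the analytic Fredholm theorem, the spectrum of $A$ is discrete in this component. So we can choose $r=1/\beta\in(1,\sqrt\lambda)$ outside the spectrum.

Take $v\in V\setminus\{0\}$, set $\zeta:=((rI-A)^{-1}Bv,v)$, and choose $c\in Z^*$ with $c(\zeta)>0$. Proposition \ref{prop72} gives a problem as in (ii) with $D\phi(0)=c$. A solution of (\ref{eq12}) would give $c(\zeta)\leq p(\zeta^x-\beta F\zeta)=0$, which is false.
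\end{proof}

\begin{remark}\label{rem73}
Without the Fredholm assumption there is a converse up to a small perturbation. Suppose that the range condition fails at some $\lambda>r^2$, and let $0<\eta<1$. With the notation of Lemma \ref{lem31}, the closure of $L_\lambda(S)$ is not a neighborhood of $0$; otherwise an iteration on the residuals would give $L_\lambda(X\times K)=X$. By separation there is $q$ of norm one such that $\Vert q\circ(\lambda I-A)\Vert\leq\eta$ and $q\circ B\leq\eta$ on $W$. The Br{\o}ndsted--Rockafellar theorem \cite{BR} gives $u'\in W$ with $\Vert u'\Vert\leq\sqrt\eta$, and $\psi\in U^*$ normal to $W$ at $u'$ with $\Vert\psi-q\circ B\Vert\leq\sqrt\eta$. Since $\Vert u'\Vert<1$, $\psi$ is also normal to $V$ at $u'$. Take $e$ with $q(e)=1$ and $\Vert e\Vert\leq2$, and set
$$A'x:=Ax+q(\lambda x-Ax)\,e,\qquad B'u:=Bu+(\psi(u)-q(Bu))\,e.$$
Proposition \ref{prop72} applies to $(A',B',V-u')$. Thus, arbitrarily close to $(A,B,\bar u)$, there are data for which optimality puts no restriction at all on the differential of the payoff.
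\end{remark}

\begin{example}\label{ex74}
\emph{No point of the half-line can be omitted in {\rm (H5)}.} Let $X=U=\R$ and $V=[0,1]$. For $\lambda>r$ take $f(x,u)=\lambda x+u$. Then (H5) fails only at $\lambda$. Lemma \ref{lem71} applies with $c(x,u)=u$, $\nu(x)=x^2$ and $\omega=\lambda$. The first line of (\ref{eq12}) forces $p=0$, and the second line is then false. For $\lambda=r$ take $f(x,u)=rx$ and $\phi(x,u)=\arctan x$. The zero process is optimal, and the first line of (\ref{eq12}) reads $p=p+1$.
\end{example}

\begin{example}\label{ex75}
\emph{The threshold in {\rm (H3)(b)} cannot be raised.} Fix $s>1$. Let $X=\ell^2(\mathbb Z)$, $U=\R$ and $V=[-1,1]$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[0,1]$, with support in $(-\frac12,\frac32)$. Set $\Gamma(0):=0$ and
$$\Gamma(\theta):=\big(\theta\,\chi(\log_2\theta-j)\big)_{j\in\mathbb Z}\quad(\theta>0),\qquad f(x,u):=-4x+\Gamma(|u|^s).$$
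At most two coordinates of $\Gamma(\theta)$ are nonzero. For $u\neq0$ the $k$-th derivative of $\Gamma(|u|^s)$ is $O(|u|^{s-k})$. So $f$ is of class $C^1$, $f(x,u)=-4x+O(|u|^s)$, $A=-4I$, $B=0$, and (H5) holds. Theorem \ref{th21} applies to all bounded smooth payoffs when $4\beta^s<1$. We show that its conclusion can fail whenever $4\beta^s>1$.

With $\theta_t:=|u_t|^s$ we have $x_T=\sum_{t<T}(-4)^{T-1-t}\Gamma(\theta_t)$. Suppose that these $\theta_t$ are not all zero. Let $t_*<T$ maximize $4^{-t}\theta_t$, and choose $j$ such that $\log_2\theta_{t_*}-j\in[0,1]$. A date $t$ which contributes to the $j$-th coordinate of $x_T$ satisfies $\frac13<\theta_t/\theta_{t_*}<3$. By maximality no such date precedes $t_*$. The contributions whose sign is opposite to that of $t_*$ come from odd values of $t-t_*$. Their total modulus is at most $3(4^{-1}+4^{-3}+\cdots)=\frac45$ times the modulus of the contribution of $t_*$. Consequently
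$$\Vert x_T\Vert\geq\tfrac15\,4^{T-1-t}\,|u_t|^s\quad\text{for all }t<T.$$
Lemma \ref{lem71} applies with $c(x,u)=u$, $\nu(x)=\Vert x\Vert^2$ and $\omega=4^{1/s}>r$. The zero process is optimal, but $B=0$ and $D_2\phi(0)=1$, so (\ref{eq12}) has no solution.
\end{example}

\end{document}
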